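\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Multi-Player Bandits Against Adaptive Adversaries:\\
$\sqrt{T}$ for Matroids, $T^{7/12}$ Otherwise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret exponent of every multi-player combinatorial semi-bandit problem against adaptive adversaries. The players cannot communicate, each sees only her own reward, and their arms must form a set in a prescribed family. They share random coins, which the adversary sees after each round. If the family consists of the bases of a matroid, the minimax regret is $\Theta(\sqrt T)$, as for a centralized learner. For every other family it is $\tilde\Theta(T^{7/12})$. The upper bounds use no collision information, and the lower bounds hold with it.
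\end{abstract}

\section{Introduction}
A combinatorial semi-bandit problem is specified by a family $\cF$ of $m$-element subsets of $[K]$. In each of $T$ rounds an adversary assigns rewards to the $K$ arms, while a learner selects a set in $\cF$, collects the rewards of its arms, and observes them. Her regret against the best fixed set can be kept of order $\sqrt{mKT}$ whatever the family \citep{ABL14}. For the family of all $m$-sets with $K\ge 2m$ this order is optimal \citep{LKLS18}. An {\em adaptive} adversary, who reacts to past play, costs her at most a logarithmic factor in $K$, by the method of \citep{ACFS02}.

In the multi-player version each of the $m$ arms is selected by a different player, and the players cannot talk to each other. The usual model, which comes from cognitive radio, takes $\cF$ to be all $m$-sets and gives nothing to players who collide on an arm; see the survey \citep{BP24}. Against {\em oblivious} adversaries, Alatur, Levy and Krause \citep{ALK20} obtained regret $T^{2/3}$ when collisions are announced. Bubeck, Li, Peres and Sellke \citep{BLPS20} improved this to $\sqrt T$ for two players, and obtained $T^{1-1/(2m)}$ when collisions are not announced. Gan \citep{Gan26} recently reached $\tilde O(m^{3/2}\sqrt{KT})$ with neither collision information nor shared randomness. In all these strategies some players stay on one arm for a long time, which an adaptive adversary can exploit. For adaptive adversaries, \citep{BLPS20} proved that the regret is linear without shared randomness, and did not settle the case with it. That paper also asked for lower bounds separating the multi-player problem from the centralized one, and asked what happens for general families $\cF$.

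We answer these questions for adaptive adversaries. With shared randomness exactly two rates occur. If $\cF$ is the set of bases of a matroid, as in the usual model, the players achieve the centralized rate $\sqrt T$, even without collision information. For any other family the minimax regret is $T^{7/12}$ up to logarithms, so decentralization costs a power of $T$. This already happens for two players and four channels in a row when neighboring channels interfere, that is, for $\cF=\{\{1,3\},\{1,4\},\{2,4\}\}$.

\section{Model and main results}
There are $m\ge2$ labeled players, who know $\cF$ and $T$. We assume that $|\cF|\ge2$ and that every arm lies in some set of $\cF$. In round $t$ the adversary first chooses rewards $g_t\in[0,1]^K$ (the losses of \citep{BLPS20} are $1-g_t$). Then fresh randomness is drawn, consisting of a shared variable $\omega_t$ and a private variable for each player. Player $j$ chooses an arm $A_t^j$ based on her observations and on the randomness she has seen.

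The joint action $A_t=(A_t^1,\dots,A_t^m)$ is {\em feasible} if its arms are distinct and form a set in $\cF$. A fixed rule determines from $A_t$ which players are {\em blocked}. We allow any rule such that nobody is blocked when $A_t$ is feasible, somebody is blocked when it is not, and players who share an arm are blocked. Player $j$ receives $Y_t^j=0$ if she is blocked, and $Y_t^j=g_t(A_t^j)$ otherwise. Without collision information she observes only $Y_t^j$. With collision information, every infeasible joint action is also announced in full to all players.

The adversary is adaptive in the sense of \citep{BLPS20}: it knows the strategy, and $g_t$ may depend on the entire past, including past randomness. With $g(S)=\sum_{a\in S}g(a)$, the regret is
\[
R_T=\E\Big[\max_{S\in\cF}\sum_{t=1}^T g_t(S)-\sum_{t=1}^T\sum_{j=1}^mY_t^j\Big].
\]
This is at least the pseudo-regret, in which the maximum is outside the expectation. We write $P\subset\R^K$ for the convex hull of the indicator vectors $\one_S$, $S\in\cF$, and we call $\cF$ a matroid if it is the set of bases of one. Table~\ref{tab} summarizes the results.

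\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Family $\cF$ & Shared randomness & No shared randomness\\
\midrule
Product & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$\\
Any other matroid & $\Theta(\sqrt T)$ & $\Theta(T)$\\
Not a matroid & $\tilde\Theta(T^{7/12})$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for fixed $\cF$, with or without collision information.}
\label{tab}
\end{table}

\subsection{Sources of randomness}
Call $\cF$ a {\em product} if there are disjoint sets $E_1,\dots,E_m$ such that $\cF$ consists of all ways to choose one arm from each. In that case player $j$ can run a single-player algorithm on $E_j$. In every other case shared randomness is needed. The case $m=2$, $K=3$ of the usual model is due to \citep{BLPS20}.

\begin{proposition}
If $\cF$ is not a product, there is $c>0$ such that every strategy without shared randomness has $R_T\ge cT$ against some adaptive adversary, even with collision information.
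\end{proposition}

\begin{proof}
Suppose that $E_1\times\dots\times E_m$ is nonempty and contains only feasible joint actions. The affine space of vectors $x$ supported on $\bigcup_j E_j$ with $x(E_j)=1$ for all $j$ does not contain $P$, for otherwise $\cF$ would be a product. There are finitely many such spaces, so some $x^*\in P$ avoids them all.

Given the past, the players' actions are independent. Let $p(a)=\sum_j\P(A_t^j=a)$ under this product law, and let the adversary play $g_t=\frac12+\frac{x^*-p}{4m}\in[\frac14,\frac34]^K$. Then $\ip{g_t}{x^*}$ exceeds the players' expected reward by at least
\[
\frac{\|x^*-p\|_2^2}{4m}+\frac14\,\P(A_t\text{ is infeasible}).
\]
This is a continuous function on the compact set of product laws, and by the choice of $x^*$ it never vanishes.
\end{proof}

From now on the players have shared randomness.

\subsection{Matroids}
\begin{theorem}\label{thm:matroid}
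If $\cF$ is a matroid, there is a strategy without collision information such that, against any adaptive adversary,
\[
R_T=O\Big(\sqrt{mKT\log(eK/m)}+m^7K^3\log^2(KT)\Big).
\]
The implied constant is absolute.
\end{theorem}

In the usual model with $K\ge2m$, the leading term is within a factor $O(\sqrt{\log(eK/m)})$ of the lower bound for a centralized learner facing an oblivious adversary. The strategy, given in Section~\ref{sec:matroid}, has three parts.
\begin{enumerate}
\item The players hold a common point $x\in P$, and in every round they draw a fresh feasible joint action with marginals $x$. Thus it is the distribution that changes slowly, while the arms change all the time.
\item Each player privately accumulates reward estimates. One random player at a time may leave her assigned arm, in a direction given by her own estimates. By the matroid exchange property these moves add up to the response that a centralized learner would make to the sum of all the estimates.
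\item When some player's estimates become large, the players meet, exchange estimates through collisions, and update $x$. The response in step 2 is made several times stronger than this update. It then earns a surplus, quadratic in the estimates, which pays for the meeting.
\end{enumerate}
The use of one mobile player goes back to \citep{BLPS20}. For the meetings we use two ideas from \citep{Gan26}: a message is sent by colliding according to random parity checks, and its delay is measured in positive rewards rather than in rounds.

\subsection{All other families}
\begin{theorem}\label{thm:lower}
If $\cF$ is not a matroid, there is $c>0$ such that, for all large $T$, every strategy has $R_T\ge c\,T^{7/12}$ against some adaptive adversary, even with collision information.
\end{theorem}

\begin{theorem}\label{thm:general}
For every $\cF$ there is a strategy without collision information such that $R_T=\tilde O(T^{7/12})$ against any adaptive adversary.
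\end{theorem}

Here and below $\tilde O$ hides powers of $\log T$ and constants depending on $\cF$. The proofs are in Sections~\ref{sec:lower} and~\ref{sec:general}.

Outside matroids, some changes require two players to move in the same round, so the players must agree on their estimates. The exponent arises as follows. Over $\tau$ rounds the estimates drift apart by $\sqrt\tau$, which at learning rate $\eta$ causes a conflict with probability $\eta\sqrt\tau$ per round. Every $\tau$ rounds the players can remove this discrepancy silently, by rounding to a shared random grid. A mesh of $\tau^{3/4}$ adds variance that also costs $\eta\sqrt\tau$ per round, and the players then disagree, and have to meet, with probability only $\tau^{-1/4}$. The total is
\[
1/\eta+\eta T\sqrt\tau+T\tau^{-5/4},
\]
which is of order $T^{7/12}$ for $\tau=T^{1/3}$ and $\eta=T^{-7/12}$. Theorem~\ref{thm:lower} shows that no strategy does better. Rounding to a shared random grid is familiar from derandomization and replicable learning \citep{SZ99,ILPS22}. Lower bounds against adaptive adversaries in a different distributed model, with explicit messages, appear in \citep{KLR12}.

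\subsection{Open problems}
\begin{enumerate}
\item Theorem~\ref{thm:lower} uses an adversary that sees past shared randomness, and it concerns $R_T$ rather than the pseudo-regret. What is the rate for non-matroids if the shared coins stay secret forever, or for the pseudo-regret?
\item Can the additive term in Theorem~\ref{thm:matroid} be removed?
\item What is the right dependence on $\cF$ in the $T^{7/12}$ regime, and are the logarithms needed?
\end{enumerate}

\section{Proof of Theorem \ref{thm:matroid}}\label{sec:matroid}
We build a strategy for an arbitrary family, leaving one component, the {\em steering rule}, unspecified. The matroid property enters only in Section~\ref{sec:exchange}. Theorem~\ref{thm:general} will use the same strategy with another steering rule.

\subsection{Notation}
Set $L=\lceil20\log(KT)\rceil$, $n=(K+1)\lceil\log_2(2T+1)\rceil$, $r=n+2L$, $\gamma=4+2/m$, and
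\[
U=8m^2(r+L)+1,\qquad C=3000\,mU,\qquad\theta=7KC,\qquad
W=\Big\lceil C\sqrt{\tfrac{KT}{m\log(eK/m)}}\Big\rceil .
\]
Thus $C=O(m^3KL)$. The remaining parameter $\Lambda\ge(50m)^2\theta$ is chosen later.

Let $\cV$ be the linear span of $P-P$, and let $P^\circ$ be the relative interior of $P$. Points of $P^\circ$ have positive coordinates. By \citep[Chapter 2]{NN94}, $P$ has a self-concordant barrier $B$ with parameter $O(K)$. This is a convex function on $P^\circ$ that tends to infinity at the boundary. Its Hessian defines a norm $|d|_x=(\nabla^2B(x)[d,d])^{1/2}$ on $\cV$, and:
\begin{itemize}
\item $x+d\in P$ whenever $|d|_x\le1$;
\item $\nabla^2B(x+d)\succeq(1-|d|_x)^2\,\nabla^2B(x)$ whenever $|d|_x<1$;
\item $B((1-\epsilon)z+\epsilon x)\le B(x)+O(K\log(1/\epsilon))$ for $z\in P$, $x\in P^\circ$ and $0<\epsilon\le1$.
\end{itemize}
Such barriers were introduced to bandit problems in \citep{AHR08}. In the spirit of \citep{BCL18}, we add one to the regularizer of \citep{ABL14}:
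\[
\psi(x)=\Lambda B(x)-4\sqrt T\sum_a\sqrt{x_a}.
\]
Let $D$ be the Bregman divergence of $\psi$. Given $x\in P^\circ$, which will be clear from context, put $\|d\|^2=\nabla^2\psi(x)[d,d]$ for $d\in\cV$. Let $Q:\R^K\to\cV$ be the inverse Hessian, defined by $\nabla^2\psi(x)[Qy,d]=\ip yd$ for all $d\in\cV$. It is symmetric, and the dual seminorm satisfies $\|y\|_*^2=\ip y{Qy}=\|Qy\|^2$. The first property of $B$ gives
\begin{equation}\label{eq:dikin}
x+d\in P\ \text{ if }\|d\|\le\sqrt\Lambda,\qquad\text{and hence}\qquad |d_a|\le x_a\|d\|/\sqrt\Lambda\ \text{ for all }d\in\cV.
\end{equation}
From this and from $\|d\|^2\ge\sqrt T\sum_ad_a^2x_a^{-3/2}$ we get
\begin{equation}\label{eq:dual}
\|y\|_*\le\frac1{\sqrt\Lambda}\sum_ax_a|y_a|,\qquad\|y\|_*^2\le\frac1{\sqrt T}\sum_ax_a^{3/2}y_a^2 .
\end{equation}

\begin{lemma}\label{lem:mirror}
Let $\|y\|_*<\sqrt\Lambda/16$, and let $x'$ maximize $\ip y{\cdot}-D(\cdot,x)$ over $P^\circ$. Then $x'_a\le\frac54x_a$ for all $a$, and for every $u\in P^\circ$,
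\[
\ip y{u-x}\le D(u,x)-D(u,x')+\|y\|_*^2 .
\]
\end{lemma}

\begin{proof}
If $\|d\|\le\sqrt\Lambda/4$ then $\nabla^2\psi(x+d)\succeq\frac12\nabla^2\psi(x)$, by \eqref{eq:dikin} and the second property of $B$. On this ball we therefore have
\[
F(d):=\ip yd-D(x+d,x)\le\|y\|_*\|d\|-\|d\|^2/4\le\|y\|_*^2 .
\]
The concave function $F$ vanishes at $0$ and is negative on the boundary of the ball. So $x'-x$ lies in the ball, and \eqref{eq:dikin} gives the first claim. The optimality condition for $x'$ gives $\ip y{u-x}=D(u,x)-D(u,x')+F(x'-x)$.
\end{proof}

\subsection{The strategy}
For each $x\in P$ fix a distribution on $\cF$ with mean $x$. The shared variable $\omega_t$ has the following independent components, besides any that the steering rule needs.
\begin{itemize}
\item A uniform variable and a uniform permutation. For each $x\in P$, the first draws a set from the distribution with mean $x$, and the second deals its arms to the players. We call the arm $s_t^j(x)$ dealt to player $j$ her {\em seat}. The seats for $x$ form a feasible joint action, and $\P(s_t^j(x)=a)=x_a/m$.
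\item A fair bit, which makes the round either {\em seated} or {\em free}.
\item A uniform ordered pair $(I_t,J_t)$ of distinct players.
\item A uniform affine function $h_t:\mathbb F_2^n\to\mathbb F_2$.
\end{itemize}
We say that player $j$ has a {\em hit} in round $t$ if $Y_t^j>0$.

Each player keeps her own epoch number $k$, a {\em base} $x=x_k$, a mode, and a vector $G^j$ that she resets to zero when she enters an epoch. Everyone starts epoch $1$ in learning mode, with $x_1=\arg\min\psi$. Changes of mode take effect at the end of a round. Player $j$ acts as follows.

\begin{description}
\item[Waiting.] She plays $s_t^j(x_k)$ in seated rounds and $s_t^j(x_{k-1})$ in free rounds. After $170U$ hits in this mode she starts learning.

\item[Learning.] In a seated round she plays $a=s_t^j(x)$ and adds the estimate $\hat g_t^j=(2Y_t^j/x_a)e_a$ to $G^j$. In all other situations we set $\hat g_t^j=0$. In a free round she follows the steering rule. She starts reporting when $\|G^j\|_*^2\ge\theta$, when she has spent $W$ rounds in this mode, or when the steering rule raises an {\em alarm}.

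\item[Reporting.] Her message is $M^j=(k,(\lceil x_aG^j(a)\rceil)_{a\in[K]})$, encoded in $n$ bits. She plays $s_t^j(x)$, except that in a seated round with $I_t=j$ and $h_t(M^j)=1$ she {\em jams} by playing $s_t^{J_t}(x)$. After $5U$ hits in this mode she uses the $m$ messages to compute
\begin{equation}\label{eq:update}
y_k(a)=\frac{2C+\sum_i\lceil x_aG^i(a)\rceil}{x_a},\qquad x_{k+1}=\arg\max_{z\in P^\circ}\ \ip{y_k}z-D(z,x_k),
\end{equation}
and enters epoch $k+1$ in waiting mode. If a message is missing she takes $x_{k+1}=x_k$.

\item[Listening (in every mode).] If she has a hit in a seated round with $J_t=j$, she {\em records} $h_t$ under the name $I_t$. The first time that the last $r$ functions recorded under a name $i$ in her current epoch have a common zero whose first field is $k$, she {\em accepts} such a zero as $M^i$. She then starts reporting, unless she is already doing so.
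\end{description}

By \eqref{eq:dual}, $\|\hat g_t^j\|_*\le2/\sqrt\Lambda$, so $\|G^j\|_*\le2\sqrt\theta$ at all times. Write $G=\sum_jG^j$. When the messages are correct,
\begin{equation}\label{eq:y}
y_k=G+\epsilon\quad\text{with}\quad 2C\le x_a\epsilon_a\le3C\ \text{ for all }a.
\end{equation}
Hence $\|y_k\|_*\le2m\sqrt\theta+3KC/\sqrt\Lambda\le3m\sqrt\theta<\sqrt\Lambda/16$, and Lemma~\ref{lem:mirror} applies to \eqref{eq:update}.

\subsection{Meetings are short}
Throughout, the probability of an event in round $t$ is conditional on the past and on $g_t$. Consider the indicators of the events ``$j$ has a hit'', ``$j$ has a hit and the round is seated'' and ``$j$ records under the name $i$''. The steering rule may add up to $m^2L$ further adapted indicator sequences to this list. Let $\cE$ be the event that both of the following hold.
\begin{enumerate}
\item[(E1)] For each sequence $(\xi_t)$ in the list, with conditional probabilities $(p_t)$, and each interval $I\subset[T]$,
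\[
\tfrac12\sum_{t\in I}p_t-L\ \le\ \sum_{t\in I}\xi_t\ \le\ 2\sum_{t\in I}p_t+L .
\]
\item[(E2)] Whenever $r$ consecutive functions recorded by $j$ under the name $i$ vanish at a point $M$, player $i$ was reporting $M$ in at least one of these $r$ rounds.
\end{enumerate}

\begin{lemma}
$\P(\cE^c)\le(KT)^{-5}$.
\end{lemma}

\begin{proof}
Both $\exp(\xi_t-2p_t)$ and $\exp(p_t/2-\xi_t)$ have conditional mean at most $1$. By Markov's inequality and a union bound, (E1) fails with probability at most $8m^2LT^2e^{-L}$.

Now take a round in which $i$ is not reporting $M$. If it is seated and $I_t=i$, the actions depend on $h_t$ at most through its value at one point other than $M$. The values of $h_t$ are pairwise independent. So, given that $j$ makes a record under the name $i$, the bit $h_t(M)$ is fair. Thus (E2) fails with probability at most $Tm^22^n2^{-r}$.
\end{proof}

Call a round {\em clean} if all players are learning, with the same epoch number and the same base. The clean rounds with a given epoch number form an interval. Given a base $x$, let
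\[
\lambda_t=\frac1m\sum_{a:\,g_t(a)>0}x_a
\]
be the probability that a given seat has positive reward. The {\em duration} of a set of rounds is the sum of $\lambda_t$ over it. Note that $\lambda_t\le1$ and $\ip{g_t}x\le m\lambda_t$.

\begin{lemma}\label{lem:meeting}
On $\cE$, the rounds split into consecutive intervals, called periods, such that:
\begin{enumerate}
\item[(a)] All players compute the same bases $x_k$, from the correct messages.
\item[(b)] Players learn in epoch $k$ only during period $k$. From the start of this period until the first report of epoch $k$, all players are in epoch $k$. That first report is not caused by accepting a message.
\item[(c)] Over the rounds of period $k$ that are not clean, $\sum_t\ip{g_t}{x_k}\le C$, and at most $C$ of the estimates $\hat g_t^j$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_k$ be the first round at whose start all players have reached epoch $k$, and let period $k$ be $[t_k,t_{k+1})$. All intervals are cut off when the game ends. We show by induction that at time $t_k$ all players are in epoch $k$ with the same base and, if $k>1$, are all still waiting. Assume this for $k$, and measure durations with $x=x_k$. Let $t'$ be the first round in which someone reports in epoch $k$, and $t''$ the first round in which someone is in epoch $k+1$. By (E2), every accepted message is correct, and no message of an epoch is accepted before someone reports in that epoch.

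\emph{All messages arrive.} During $[t_k,t'')$ everyone uses the seats for $x$ in seated rounds, and a seated round has a jam with probability at most $1/2$. So each player has a hit with probability at least $\lambda_t/4$. If $i$ is reporting, each $j\ne i$ records under the name $i$ with probability at least $\lambda_t/(4m^2)$. The recorded function vanishes at $M^i$, because a jammed player has no hit. By (E1), once $i$ has reported for a duration of at least $U-1$, every other player has made $r$ such records and has accepted $M^i$.

The arm of a reporting player has law $x/m$, so she has a hit with probability at most $\lambda_t$. As $5U>4U+L$, (E1) shows that $[t',t'')$ has duration more than $2U$, unless the game ends first. It thus begins with two consecutive intervals whose durations lie in $[U-1,U]$. After the first, everyone is reporting. After the second, everyone has all the messages. So all players will compute the same $x_{k+1}$, and $x_{k+1}\le\frac54x$ by Lemma~\ref{lem:mirror}.

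\emph{Everyone leaves in time.} Consider the rounds of $[t',t_{k+1})$ played before anyone stops waiting in epoch $k+1$. From $t''$ on, everyone uses the seats for $x$ in free rounds. Hence in all the rounds considered each player has a hit with probability at least $\lambda_t/4$. By (E1), their duration is at most $U+8(5U+L)+1\le42U$, since by then everyone has had $5U$ hits while reporting. A player waiting in epoch $k+1$ has a hit with probability at most $2\lambda_t$. So she has at most $168U+L<170U$ hits in these rounds, and she accepts no message. Therefore nobody has stopped waiting by time $t_{k+1}$. This completes the induction and proves (a) and (b).

\emph{Proof of (c).} A round of period $k$ that is not clean lies either in $[t',t_{k+1})$ or in the initial interval during which someone is still waiting in epoch $k$. The latter ends before $t''$, so its duration is at most $8(170U+L)\le1361U$. The two durations add up to at most $1403U$, which gives the first bound. In every round of the period, a given player has a seated hit with probability at most $\lambda_t$. By (E1), at most $m(2806U+2L)\le C$ estimates in the two intervals are nonzero.
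\end{proof}

\subsection{Reduction to steering}
In a clean round let $G_t$ be the value of $G$ at the start of the round. We call $x+\gamma QG_t$ the {\em target}. No single player knows it. Define the steering error
\[
\mathrm{Err}=\E\sum_{t\text{ clean}}\Big(\ip{g_t}{x+\gamma QG_t}-\sum_jY_t^j\Big).
\]
On $\cE$, let $N$ be the number of periods whose first report is caused by an alarm. Off $\cE$, set $N=0$.

\begin{lemma}\label{lem:reduction}
For any family and any steering rule,
\[
R_T\le O\Big(\sqrt{mKT\log(eK/m)}+\Lambda KL\Big)+\theta\,\E N+\mathrm{Err}.
\]
\end{lemma}

\begin{proof}
In a clean round the estimates $\hat g_t^j$ have disjoint supports. With $\hat g_t=\sum_j\hat g_t^j$, their conditional moments satisfy
\begin{equation}\label{eq:moments}
\E\,\hat g_t^j=g_t/m,\qquad \E\,\hat g_t(a)^2=\sum_j\E\,\hat g_t^j(a)^2\le2/x_a .
\end{equation}

\emph{A potential.} Within an epoch let
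\[
\Psi=\ip Gx+2\|G\|_*^2+\sum_j\|G^j\|_*^2 ,
\]
and let $X_t$ be its increment in a clean round $t$. Adding one estimate changes $\Psi$ by at most $2+(16m+8)\sqrt{\theta/\Lambda}\le3$, so $|X_t|\le3m$. Expand the squares, and use \eqref{eq:dual}, \eqref{eq:moments} and $\sum_a\sqrt{x_a}\le\sqrt{mK}$. This bounds the conditional mean of $X_t$ by
\begin{equation}\label{eq:X}
\ip{g_t}x+\Big(4+\frac2m\Big)\ip{g_t}{QG_t}+6\sqrt{mK/T}=\ip{g_t}{x+\gamma QG_t}+6\sqrt{mK/T}.
\end{equation}

\emph{One period.} Work on $\cE$, and let $G^j$ denote the final values in period $k$. For the last period, define $y_k$ and $x_{k+1}$ by \eqref{eq:update} at the end of the game. By \eqref{eq:dual} and \eqref{eq:y},
\[
\ip{y_k}{x_k}+\|y_k\|_*^2\le\ip G{x_k}+2\|G\|_*^2+3KC+18K^2C^2/\Lambda .
\]
Rounds that are not clean contribute at most $3C$ to $\Psi$, by Lemma~\ref{lem:meeting}(c). Since $3KC+18K^2C^2/\Lambda+3C\le\theta$, Lemma~\ref{lem:mirror} gives, for every $u\in P^\circ$,
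\[
\ip{y_k}u\le D(u,x_k)-D(u,x_{k+1})+\sum_{t\text{ clean in period }k}X_t+\Big(\theta-\sum_j\|G^j\|_*^2\Big).
\]
If some player reached the threshold $\theta$, the last bracket is nonpositive: such a meeting pays for itself. Any other period is the last one, or has at least $W$ rounds, or is counted by $N$. Therefore
\begin{equation}\label{eq:sum}
\sum_k\ip{y_k}u\le D(u,x_1)+\sum_{t\text{ clean}}X_t+\theta(1+T/W+N).
\end{equation}

\emph{The comparator.} The term $2C/x_a$ in \eqref{eq:update} is an optimistic bias, as in \citep{ACFS02}. Put $\beta=C/W$ and
\[
\zeta_a=\sum_{t\text{ clean}}\big(g_t(a)-\hat g_t(a)-\beta/x_a\big),
\]
where $x$ is the base in round $t$. A period has at most $W$ clean rounds, and in its other rounds arm $a$ earns at most $C/x_a$, by Lemma~\ref{lem:meeting}(c). So on $\cE$,
\begin{equation}\label{eq:optimism}
\sum_tg_t(a)\le\sum_ky_k(a)+\zeta_a .
\end{equation}
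By \eqref{eq:moments} and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\E e^{\beta\zeta_a}\le1$. Let $\zeta^*=\max_{S\in\cF}\sum_{a\in S}\zeta_a^+$. With $s=\log(K/m)/\beta$,
\[
\E\zeta^*\le ms+\sum_a\E(\zeta_a-s)^+\le ms+Ke^{-\beta s}/\beta=\frac m\beta\log(eK/m).
\]

\emph{Conclusion.} Take $u=(1-\frac1T)\one_S+\frac1Tx_1$, where $S$ is the best set in hindsight. Then $D(u,x_1)=\psi(u)-\psi(x_1)\le4\sqrt{mKT}+O(\Lambda KL)$. By \eqref{eq:sum} and \eqref{eq:optimism}, on $\cE$ the realized regret is at most
\[
m+\zeta^*+D(u,x_1)+\theta(1+T/W+N)+\sum_{t\text{ clean}}\Big(X_t-\sum_jY_t^j\Big).
\]
Off $\cE$ the same bound holds after adding $5mT$. Take expectations and use \eqref{eq:X}. By the choice of $W$, both $\E\zeta^*$ and $\theta T/W=7\beta KT$ are $O(\sqrt{mKT\log(eK/m)})$.
\end{proof}

\subsection{Steering by exchanges}\label{sec:exchange}
Let $\cF$ be a matroid. Brualdi's exchange theorem \citep{Bru69} states that for any $S,S'\in\cF$ there is a bijection $\pi_{S,S'}:S\to S'$, equal to the identity on $S\cap S'$, such that $(S\setminus\{a\})\cup\{\pi_{S,S'}(a)\}\in\cF$ for every $a\in S$.

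Take $\Lambda=625m^4\theta$. A learning player $j$ has $\|G^j\|_*<\sqrt\theta$, so by \eqref{eq:dikin} the point
\[
z^j=x+2\gamma m^2QG^j
\]
belongs to $P$. In a free round she plays her seat if $I_t\ne j$. If $I_t=j$, she privately draws $S'\in\cF$ with mean $z^j$ and plays $\pi_{S,S'}(s_t^j(x))$, where $S$ is the set of all seats for $x$. She never raises an alarm, so $N=0$.

In a clean free round only one player leaves her seat, so the joint action is feasible. Her seat is uniform in $S$, hence her arm is uniform in $S'$ and has law $z^j/m$ instead of $x/m$. Averaging over $I_t$, the indicator vector of the played set has mean
\[
x+\frac1{m^2}\sum_j(z^j-x)=x+2\gamma QG_t .
\]
In a clean seated round it has mean $x$. The average of the two is exactly the target, so $\mathrm{Err}=0$. As $\Lambda KL=O(m^7K^3L^2)$, Lemma~\ref{lem:reduction} proves Theorem~\ref{thm:matroid}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
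In this section constants depend on $\cF$, and $T$ is large.

\subsection{Two sets that are two moves apart}
A family of $m$-sets is a matroid if and only if every edge of $P$ is parallel to some $e_a-e_b$ \citep{GGMS87}. So $P$ has an edge whose endpoints $S,S'$ satisfy $|S\setminus S'|\ge2$. Add a small multiple of a linear form exposing this edge to the constant vector $\frac12$. This gives a vector $\bar g$, with $|\bar g(a)-\frac12|\le\frac1{8m}$, whose only maximizers in $\cF$ are $S$ and $S'$.

Call a joint action {\em good} if it is an ordering of $S$ or of $S'$, and {\em bad} otherwise. Under $\bar g$ an infeasible action earns at most $\bar g(S)-\frac14$. So there is $c_0\in(0,\frac18]$ such that every bad action earns at most $\bar g(S)-2c_0$. The next lemma is the only place where $|S\setminus S'|\ge2$ is used.

\begin{lemma}\label{lem:code}
If $A$ has independent coordinates and is bad with probability $\epsilon$, then some joint action has probability at least $1-2m\epsilon$.
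\end{lemma}

\begin{proof}
Resample coordinate $j$. With probability at least $1-2\epsilon$ the old and new actions are both good. They are then equal, since distinct good actions differ in at least two coordinates. Hence $\max_a\P(A^j=a)\ge\sum_a\P(A^j=a)^2\ge1-2\epsilon$. Take a union bound over $j$.
\end{proof}

Fix $a^*\in S\setminus S'$. The adversary gives every other arm $a$ the reward $\bar g(a)$. It gives $a^*$ a Bernoulli reward with mean $\bar g(a^*)+z_t$, where the {\em drift} $z_t$ is chosen adaptively and $|z_t|\le c_0$. This mean lies in $[\frac14,\frac34]$.

Let $b(A)=1$ if $A$ is an ordering of $S$, and $b(A)=0$ otherwise. Given $z_t$ and $A_t$, the players' expected reward is at most $\bar g(S)+z_tb(A_t)-c_0\one\{A_t\text{ bad}\}$. The better of $S$ and $S'$ earns $T\bar g(S)+(Z+\Xi)^+$ in total, where $Z=\sum_tz_t$ and $\Xi$ is a martingale with $\E|\Xi|\le\sqrt T$. Thus
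\begin{equation}\label{eq:lb}
R_T+\sqrt T\ \ge\ \E\Big[Z^+-\sum_tz_tb(A_t)+c_0\sum_t\one\{A_t\text{ bad}\}\Big].
\end{equation}
The same construction with an arbitrary edge and $z_t=0$ gives $R_T\ge\E\,\Xi^+=\Omega(\sqrt T)$ for every family, as claimed in Table~\ref{tab}.

\subsection{The adversary}
Fix the players' strategy, and set
\[
\tau=\lceil T^{1/3}\rceil,\qquad\sigma=\sqrt{\frac{c_0}{512m}}\;\tau^{-1/4},\qquad\eta=\frac{16}{\sigma\tau^2},\qquad\kappa=128\,m\sigma\sqrt\tau .
\]
Note that $c_0/\kappa=4\sigma$. For large $T$ we have $2\sigma\le c_0$, $\sigma\sqrt\tau\ge1$ and $\tau\ge128$.

The adversary plays in phases of at most $\tau$ rounds. Let $Z_0$ be the sum of the drifts so far. A new phase begins if $|Z_0|<1/(4\eta)$ and at least $\tau$ rounds remain. Otherwise the drift is zero for the rest of the game.

To describe a phase, we condition on everything that precedes it, number its rounds from $1$, and put $\phi=\frac12+\eta Z_0$. The adversary secretly draws $v$ uniformly from $[-\sigma,\sigma]$. It uses {\em predictions} $\hat A_t$, which are functions of $\omega_1,\dots,\omega_t$, and signs $\chi_t$, which are functions of $\omega_1,\dots,\omega_{t-1}$. The drift is
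\[
z_t=v+\sigma\chi_t .
\]
Round $t$ is an {\em interruption} if $A_t\ne\hat A_t$ or $A_t$ is bad. The phase ends after its first interruption, or after round $\tau$. Let $H_t$ be the event that it reaches round $t$.

The predictions and signs are defined recursively. The prediction $\hat A_t$ is a joint action $A$ that maximizes
\[
\P(H_t,\ A_t=A\mid\omega_1,\dots,\omega_t).
\]
This probability averages over $v$, the rewards and the private randomness, and it involves only earlier predictions and signs. Then $\chi_t=1$ if
\[
q_t:=\E\big[b(\hat A_t)\mid\omega_1,\dots,\omega_{t-1}\big]\le\phi,
\]
and $\chi_t=-1$ otherwise. So the adversary punishes any predictable departure from playing $S$ with probability $\phi$, while the hidden term $v$ keeps the total drift moving.

\subsection{Interruptions require bad actions}
\begin{lemma}\label{lem:interrupt}
If a phase is interrupted with probability $p$, then it contains a bad action with probability at least $p/\kappa$.
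\end{lemma}

\begin{proof}
We prove this conditionally on $\omega=(\omega_1,\dots,\omega_\tau)$, which fixes all predictions and signs and is independent of $v$. Define the outcome $O$ to be $(t,A_t)$ if the phase is interrupted in round $t$, and $\emptyset$ if it is not interrupted. Let $\P_v$ denote probability given $\omega$ and $v$. Put
\[
\mu(v)=\max_o\P_v(O=o),\qquad\epsilon(v)=\P_v(\text{the phase contains a bad action}),
\]
and let $\bar\epsilon$ be the average of $\epsilon(v)$ over $v$. We must show that $\P(O\ne\emptyset\mid\omega)\le\kappa\bar\epsilon$.

\emph{Step 1: $1-\mu(v)\le2m\,\epsilon(v)$.} Suppose $\P_v(H_t)>0$, so that $\hat A_1,\dots,\hat A_{t-1}$ are good. Along this fixed sequence of joint actions no collision is announced, and each Bernoulli reward is seen by at most one player. Feed each player the observations she gets along this sequence. The resulting actions of different players are functions of disjoint sets of independent variables. The event $H_t$ is the intersection over $j$ of the events that player $j$ follows the predictions before round $t$. So $A_t$ has independent coordinates under $\P_v(\cdot\mid H_t)$.

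Let $A_t^\circ$ be its most likely value. Let $t^\circ$ be the first round in which playing $A_t^\circ$ would be an interruption, and put $o=(t^\circ,A_{t^\circ}^\circ)$. If there is no such round, put $t^\circ=\tau$ and $o=\emptyset$. By Lemma~\ref{lem:code},
\[
\P_v(O\ne o)\le\sum_{t\le t^\circ}\P_v(H_t,\ A_t\ne A_t^\circ)\le2m\sum_{t\le t^\circ}\P_v(H_t,\ A_t\text{ bad})\le2m\,\epsilon(v).
\]

\emph{Step 2: continuity in $v$.} The outcome is a fixed function of the private randomness and of $\tau$ independent Bernoulli variables with means $\bar g(a^*)+v+\sigma\chi_t\in[\frac14,\frac34]$. Replacing $v$ by $v'$ costs relative entropy at most $\frac{16}3(v-v')^2$ per variable. By Pinsker's inequality, each $\P_v(O=o)$ is $2\sqrt\tau$-Lipschitz in $v$, and hence so is $\mu$.

\emph{Step 3: conclusion.} Suppose first that $\mu(v)\le\frac12$ for some $v$. Then $\mu\le\frac34$ on a subinterval of $[-\sigma,\sigma]$ of length $1/(8\sqrt\tau)$. There $\epsilon(v)\ge1/(8m)$ by Step 1. Thus $\bar\epsilon\ge1/\kappa$, and we are done.

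Otherwise every $v$ has an outcome of probability more than $\frac12$. By continuity it is the same outcome $o$ for all $v$, so $\P(O=o\mid\omega)>\frac12$. It cannot be $(t,A)$ with $A\ne\hat A_t$. Indeed, the event $\{H_t,\ A_t=\hat A_t\}$ would be disjoint from $\{O=o\}$ and at least as likely, by the definition of $\hat A_t$; the variables $\omega_{t+1},\dots,\omega_\tau$ affect neither event. If $o=(t,\hat A_t)$, then $\hat A_t$ is bad and $\bar\epsilon>\frac12$. If $o=\emptyset$, Step 1 gives $\P(O\ne\emptyset\mid\omega)\le2m\bar\epsilon$. As $\kappa\ge2m$, the claim holds in both cases.
\end{proof}

\subsection{Proof}
Let $\zeta$ be the sum of the drifts in a phase, and define the {\em value} of the phase as
\[
\Gamma=\sum_{t\text{ in the phase}}z_t\big(\phi-b(A_t)\big)+\frac\eta2\zeta^2+c_0\one\{\text{the phase contains a bad action}\}.
\]

\begin{lemma}\label{lem:value}
Given everything that precedes the phase, $\E\,\Gamma\ge\sigma$.
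\end{lemma}

\begin{proof}
Let $p$ be the probability of an interruption. We bound the three terms in turn.

The variable $\omega_t$ is independent of $(v,H_t,\omega_1,\dots,\omega_{t-1})$, and $z_t\chi_t\ge0$. Hence
\[
\E\big[\one_{H_t}z_t(\phi-b(\hat A_t))\big]=\E\big[\one_{H_t}z_t(\phi-q_t)\big]\ge0 .
\]
We have $A_t\ne\hat A_t$ only at an interruption, and $|z_t|\le2\sigma$. So the first term has mean at least $-2\sigma p$.

Without an interruption, $\zeta=\tau v+\sigma\sum_{t\le\tau}\chi_t$. The signs are independent of $v$, so this expression has absolute value at least $\sigma\tau/2$ with probability at least $\frac12$. The second term thus has mean at least $\frac\eta2(\sigma\tau/2)^2(\frac12-p)=\sigma-2\sigma p$.

By Lemma~\ref{lem:interrupt}, the third term has mean at least $c_0p/\kappa=4\sigma p$.
\end{proof}

Let $\Phi(z)=z/2+\eta z^2/2$. For each phase, $\Phi(Z_0+\zeta)-\Phi(Z_0)=\phi\zeta+\eta\zeta^2/2$. Also $|\zeta|\le2\sigma\tau\le1/(4\eta)$, so $|Z|\le1/(2\eta)$ and
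\[
Z^+-\Phi(Z)=|Z|/2-\eta Z^2/2\ge|Z|/4 .
\]
Substituting in \eqref{eq:lb} and using Lemma~\ref{lem:value},
\[
R_T+\sqrt T\ \ge\ \E\Big[\frac{|Z|}4+\sum_{\text{phases}}\Gamma\Big]\ \ge\ \E\Big[\frac{|Z|}4+\sigma\cdot\#\{\text{phases}\}\Big].
\]
Either $|Z|\ge1/(4\eta)$, or there are at least $\lfloor T/\tau\rfloor$ phases. So the right side is at least $\min\{\sigma\tau^2/256,\ \sigma\lfloor T/\tau\rfloor\}=\Omega(T^{7/12})$. This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}
We use the strategy of Section~\ref{sec:matroid} with a new steering rule and with
\[
\Lambda=T^{7/12},\qquad\tau=\lceil T^{1/3}\rceil,\qquad\Delta=T^{1/4},\qquad\delta=4\sqrt{\tau L}+2C=\tilde O(T^{1/6}).
\]
Here $C,\theta=\tilde O(1)$ and $W=\tilde O(\sqrt T)$. We may assume that $T$ is large, so that $\Lambda\ge(50m)^2\theta$. By Lemma~\ref{lem:reduction}, it suffices to show that $\E N$ and $\mathrm{Err}$ are at most $\tilde O(T^{7/12})$.

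\subsection{Steering by silent agreement}
\paragraph{Rounding.} Player $j$ keeps a rounded part $\rho^j\in\R^K$, a new part $\nu^j\in\R^K$ and a fingerprint $f^j\in\mathbb F_2^L$. She resets all three to zero when she enters an epoch. In each round she adds $(x_a\hat g_t^j(a))_a$ to $\nu^j$.

At the end of every round $t$ divisible by $\tau$, the shared randomness supplies a uniform $u\in[0,1)^K$ and a random function $F:\mathbb Z^K\to\mathbb F_2^L$. Here $F(0)=0$, and the other values are independent and uniform. Player $j$ computes $n^j=\lfloor\nu^j/\Delta+u\rfloor$ and updates
\[
\rho^j\leftarrow\rho^j+\Delta n^j,\qquad\nu^j\leftarrow0,\qquad f^j\leftarrow f^j+F(n^j).
\]
This preserves $\rho^j+\nu^j$ in expectation, and does nothing if $\nu^j=0$. Her substitute for the unknown vector $G$ is
\[
\tilde G^j(a)=m(\rho^j_a+\nu^j_a)/x_a .
\]
A shared fair bit makes each free round a {\em move} or a {\em test}. Learning players act in them as follows.

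\paragraph{Moves.} Fix a basis $v_1,\dots,v_d$ of $\cV$, depending only on $x$, that is orthogonal for $\nabla^2\psi(x)$ and has $\|v_i\|=\sqrt\Lambda$. By \eqref{eq:dikin}, $x\pm v_i\in P$ and $|v_i(a)|\le x_a$. We have
\[
8\gamma Q\tilde G^j=\sum_i\alpha_i^jv_i,\qquad\text{where }\ \alpha_i^j=8\gamma\ip{\tilde G^j}{v_i}/\Lambda .
\]
A learning player has $\|\rho^j+\nu^j\|_1\le2W+K\Delta(W/\tau+1)=\tilde O(\sqrt T)$, so $|\alpha_i^j|\le1/d$ for large $T$. The shared randomness supplies a uniform $i\in[d]$ and a uniform $w\in[-1,1]$. Player $j$ plays her seat for $x+v_i$ if $w<d\alpha_i^j$, and her seat for $x-v_i$ otherwise. The point she uses has mean $x+8\gamma Q\tilde G^j$.

\paragraph{Tests.} The shared randomness supplies a uniform $\ell\in[L]$. The players use their seats for $x$, except that each of $I_t$ and $J_t$ takes the other's seat if bit $\ell$ of her own fingerprint is $1$. If their two bits agree, the played set is unchanged and the test costs nothing. If not, they collide. When $J_t$ has a hit, we say that she {\em passes} test $(I_t,\ell)$. We add the indicators of these events to the list in (E1).

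\paragraph{Alarms.} Let $C'=C+10m^2L^2$. Player $j$ raises an alarm if, for some $i\ne j$ and some $\ell$, she has had $C'$ hits in seated rounds since she started learning or last passed test $(i,\ell)$, whichever is later.

\subsection{Disagreements are rare and short}
Call a rounding a {\em split} if, in its round, all players are in the same epoch, none is reporting, and the vectors $n^j$ are not all equal. Call a clean round {\em agreed} if at its start all players have the same $\rho^j$ and the same $f^j$, and $\|\nu^i-\nu^j\|_\infty\le\delta$ for all $i,j$.

\begin{lemma}\label{lem:splits}
Both $\E N$ and the expected total duration of the clean rounds that are not agreed are $\tilde O(T^{7/12})$.
\end{lemma}

\begin{proof}
The variables $x_a(\hat g_t^i(a)-\hat g_t^j(a))\one\{t\text{ clean}\}$ are martingale differences bounded by $2$. Let $\cE'$ be the event that $\cE$ holds, that the sums of these variables over all intervals of length at most $\tau$ are at most $4\sqrt{\tau L}$ in absolute value, and that just after each split the fingerprints are not all equal. If $n^i\ne n^j$ then $F(n^i)+F(n^j)$ is uniform. Together with Azuma's inequality, this shows that $\cE'$ fails with probability $O(T^{-5})$. Both quantities in the lemma are at most $T$, so it is enough to bound them on $\cE'$.

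\emph{Splits are rare.} On $\cE'$, Lemma~\ref{lem:meeting} gives $\|\nu^i-\nu^j\|_\infty\le\delta$ from the start of each period until its first report. A rounding at which these inequalities hold is a split with conditional probability at most $mK\delta/\Delta$. So the number $N'$ of splits satisfies
\[
\E[N'\one_{\cE'}]\le\frac T\tau\cdot\frac{mK\delta}\Delta=\tilde O(T^{7/12}).
\]
Moreover, on $\cE'$ a clean round is agreed unless a split precedes it in its period.

\emph{Every alarm counted by $N$ follows a split.} In a clean round, $j$ has a seated hit with probability $\lambda_t/2$. She passes test $(i,\ell)$ with probability at least $\lambda_t/(4m^2L)$ if $f^i_\ell=f^j_\ell$, and with probability zero otherwise. Suppose that her alarm about $(i,\ell)$ causes the first report of a period. By Lemma~\ref{lem:meeting}(c), there is an interval of clean rounds in which she has at least $10m^2L^2$ seated hits and never passes this test. By (E1), its duration is at least $9m^2L^2$. If $f^i=f^j$ throughout the interval, (E1) would give at least $\frac98L-L>0$ passes. So the period contains a split, and $N\le N'$ on $\cE'$.

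\emph{Splits are noticed quickly.} Consider the clean rounds that follow a given split in its period, up to the next split if there is one. They form an interval in which the sums $f^i+f^j$ are constant. So $f^i_\ell\ne f^j_\ell$ throughout, for some fixed $i,j,\ell$. Player $j$ never passes test $(i,\ell)$ in this interval, and hence has at most $C'$ seated hits in it. By (E1), its duration is at most $4(C'+L)$. Thus on $\cE'$ the clean rounds that are not agreed have total duration at most $4(C'+L)N'$.
\end{proof}

\subsection{Proof}
Write $\tilde G_t$ for the value of $\tilde G^1$ at the start of round $t$. Consider an agreed round. If it is seated or a test, the joint action is feasible with marginals $x$. With probability $\frac14$ it is a move. Since $|\alpha_i^j-\alpha_i^1|=O(\delta/\Lambda)$, all players then use the same point as player $1$, except with probability $O(\delta/\Lambda)$. So the players' expected reward in an agreed round is at least
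\[
\ip{g_t}{x+2\gamma Q\tilde G_t}-O(\delta/\Lambda).
\]
In every clean round $\ip{g_t}{x+2\gamma Q\tilde G_t}\le2\ip{g_t}x\le2m\lambda_t$. Lemma~\ref{lem:splits} and $T\delta/\Lambda=\tilde O(T^{7/12})$ therefore give
\begin{equation}\label{eq:err}
\mathrm{Err}\le-\gamma\,\E\sum_{t\text{ clean}}\ip{g_t}{QV_t}+\tilde O(T^{7/12}),\qquad\text{where }V_t=2\tilde G_t-G_t .
\end{equation}

Let $V'_t$ be the increment of $2\tilde G^1-G$ during a clean round $t$, including any rounding. Its conditional mean is $2g_t-g_t=g_t$. Expand $\|V_t+V_t'\|_*^2$, sum over the interval of clean rounds of each epoch, and drop the final nonnegative term. This yields
\begin{equation}\label{eq:tele}
-2\,\E\sum_{t\text{ clean}}\ip{g_t}{QV_t}\le\E\sum_{t\text{ clean}}\|V'_t\|_*^2+\E\sum_k\|V^{(k)}\|_*^2 ,
\end{equation}
where $V^{(k)}$ is the value of $V_t$ in the first clean round of epoch $k$, or zero if there is none.

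By \eqref{eq:dual}, $\|V_t'\|_*^2$ is $O(\Delta^2/\Lambda)$ if $\tau$ divides $t$, and $O(1/\Lambda)$ otherwise. On $\cE$, at most $C$ nonzero estimates precede the first clean round of a period, and hence at most $C$ roundings have any effect before it. So $\|V^{(k)}\|_*^2$ is $\tilde O(\Delta^2/\Lambda)$ for the at most $T/\tau$ periods that contain a multiple of $\tau$, and $\tilde O(1/\Lambda)$ for the others. Off $\cE$ it is $\tilde O(T/\Lambda)$, which contributes $o(1)$ in expectation. The right side of \eqref{eq:tele} is therefore
\[
\tilde O\Big(\frac{T+T\Delta^2/\tau}\Lambda\Big)=\tilde O(T^{7/12}).
\]
By \eqref{eq:err}, $\mathrm{Err}\le\tilde O(T^{7/12})$. Together with Lemmas~\ref{lem:reduction} and~\ref{lem:splits}, this proves Theorem~\ref{thm:general}.\qed

\end{document}
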